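# The Width of Explainable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden layer is explainable, in the sense of Wolf, Galanti and Hazan, if inputs with similar activations receive similar explanations. We ask how much of the input a model can use when a layer of width $d$ is explainable with respect to the input gradient. For analytic models whose logits and gradients are Lipschitz, the answer is $\lfloor (d+1)^2/4\rfloor$ linear features, whatever the input dimension, the depth and the number of classes. The value of a regularized zero-sum game attains this bound. For $d\ge5$, every model that attains it has explanations that are matrices of rank at most one in suitable coordinates. For feedforward networks with the usual analytic activations, the bound drops to $d$.

## Introduction

A narrow layer need not discard any direction of the input. A single neuron deep in a network can depend on every pixel, and the logit of a binary classifier already determines the prediction. The situation changes when the layer must also determine the explanation.

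Wolf, Galanti and Hazan (2019) call a layer with this property explainable. Their case study is the saliency map, the gradient of the winning logit with respect to the input. For this map, their Theorem 3 concerns a weaker, second-order property, in which the Jacobian of the layer is supplied along with its activations. For a layer of width $d$ on $n$ inputs, that is $dn$ additional numbers. We ask what a model must look like if the $d$ activations suffice.

For example, a model may project the image onto $d$ fixed templates and process the result in any smooth way. The $d$ projections then determine the saliency map. One might expect every explainable layer to be of this kind. One might equally expect a nonlinear layer to serve arbitrarily many templates.

Neither is true: the largest possible number of templates is $\lfloor (d+1)^2/4\rfloor$. We prove this bound, show that it is attained, and describe the explanations of the models that attain it. We also show that ordinary feedforward networks never improve on the linear projection. The main tool is a sharp theorem about functions with a bounded Hessian of low rank.

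## Settings

We begin with an informal account of the objects involved.

**What is being explained?** A classifier $h$ computes a representation $f(x)\in\mathbb R^d$, computes logits from it, and returns the class with the largest logit.

**What is the explanation?** The explanation function (EF) $g$ returns the input gradient of the winning logit.

**Explainable representation:** The explanation is a uniformly continuous function of $f(x)$. If $f(x)$ is also a uniformly continuous function of the explanation, the two are equivalent.

**Number of features:** This is the smallest number of linear measurements of $x$ from which all logits can be computed. Without explainability, it can equal $n$ even when $d=1$.

## A Formal Model

Let $\mathcal X\subset\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R^d$. The logits are $F_i=c_i\circ f$ for $i\in[K]$, with $c_i$ continuously differentiable. Breaking ties by any fixed rule, put
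$$h(x)=\arg\max_i F_i(x),\qquad g(x,h(x))=\nabla F_{h(x)}(x).$$

**Terminology and notations.** Analytic means real-analytic, and norms are Euclidean. We write
$$Q(k)=\lfloor k^2/4\rfloor=\max\{ab: a,b\in\mathbb Z_{\geq 0},\ a+b=k\}.$$
Then $Q(k+1)=k+Q(k-1)$, and $Q$ is strictly increasing for $k\ge1$. Symmetric matrices are identified with bilinear and quadratic forms. The inertia $(a,b)$ counts positive and negative eigenvalues. For a space $W$ of matrices, $Wy=\{Sy:S\in W\}$, and $W$ *kills* $y$ if $Wy=0$.

### Properties of Models and Representations

**Definition 1 (Explainable Representation).** The representation $f$ is *explainable* if there is a function $\gamma$, with $\gamma(\epsilon)\to0$ as $\epsilon\to0$, such that for all $x,x'\in\mathcal X$ and $\epsilon>0$,
$$|f(x)-f(x')|\le\epsilon\implies|g(x,h(x))-g(x',h(x'))|\le\gamma(\epsilon).$$
It is *equivalent* to $g$ if this also holds with the roles of $f$ and $g$ exchanged.

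These are Definitions 1–3 of Wolf et al. with moduli that tend to zero. Without that requirement, every representation is explainable for a bounded EF.

**Definition 2 (Regular Model).** A model is *regular* if:

- **(A1)** $f$ and the logits are analytic on $\mathbb R^n$.
- **(A2)** Every $F_i$ and every $\nabla F_i$ is Lipschitz on $\mathbb R^n$.
- **(A3)** For each $i$, the set $\{x\in\mathcal X:h(x)=i\}$ is dense in some open ball $B_i$.

The hypotheses of Theorem 3 of Wolf et al. imply (A2). Both (A1) and (A2) hold for tanh, sigmoid, softplus, GELU and SiLU networks with arbitrary weights. In (A3), the balls may be arbitrarily small and $\mathcal X$ may be countable. Some such condition is needed, because on a finite $\mathcal X$ every injective $f$ is explainable.

**Definition 3 (Number of Features).** For a function $F$, let $V(F)=\operatorname{span}\{\nabla F(x):x\in\mathbb R^n\}$. The *feature space* of the model is $V=\sum_iV(F_i)$, and its *number of features* is $\nu=\dim V$.

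The directions along which all logits are constant form exactly $V^\perp$, so this agrees with the informal description.

**Definition 4 (Stable Space).** A linear space $W$ of real symmetric $r\times r$ matrices is *stable*, with *base* $J$, if $J$ is symmetric and there is $\kappa>0$ such that
$$|(J+S)y|\ge\kappa|y|\qquad\text{for all }S\in W,\ y\in\mathbb R^r.$$

Stability is preserved by changes of basis and by passing to subspaces of $W$. Any element of $J+W$ can serve as the base.

## Linking Width and Features

We first study a single analytic function $F:\mathbb R^n\to\mathbb R$ with an $L$-Lipschitz gradient. Let $r\ge1$ be the maximal rank of its Hessian. Near a point where the rank is $r$, the constant rank theorem gives
$$\nabla F=\mu\circ\pi,$$
where $\pi$ is an analytic submersion with connected fibers onto a ball $B\subset\mathbb R^r$, and $\mu:B\to\mathbb R^n$ is an analytic embedding. Define
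$$T_u=\operatorname{im}D\mu(u),\qquad W_u=\big\{(\langle v,\partial_i\partial_j\mu(u)\rangle)_{ij}:v\perp T_u\big\}.$$
Thus $T_{\pi(x)}=\operatorname{im}\nabla^2F(x)$, and $W_u$ is the second fundamental form of the manifold of gradients.

**Lemma 1.** *Let $u=\pi(x_0)$. Then $\nabla F$ is constant on $x_0+T_u^\perp$, and $W_u$ is stable. If $\nabla^2F(x_0)$ has inertia $(a,b)$, the base can be chosen with inertia $(b,a)$.*

*Proof.* The function $\langle x,\nabla F(x)\rangle-F(x)$ has gradient $\nabla^2F(x)x=D\pi^\top D\mu^\top x$. It is therefore constant on the fibers of $\pi$. Writing it as $\varphi\circ\pi$, we get $\nabla\varphi(\pi(x))=D\mu(\pi(x))^\top x$. Consider
$$\Sigma=\{(x,u)\in\mathbb R^n\times B: D\mu(u)^\top x=\nabla\varphi(u)\}.$$
This is an affine bundle over $B$, so it is a connected analytic manifold of dimension $n$. The graph of $\pi$ is open in $\Sigma$. By analytic continuation, $\nabla F(x)=\mu(u)$ on all of $\Sigma$, which proves the first claim.

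Put $A(x,u)=(\langle x,\partial_i\partial_j\mu\rangle-\partial_i\partial_j\varphi)_{ij}$. Differentiating along $\Sigma$ gives
$$D\mu^\top\dot x+A\dot u=0\implies\nabla^2F(x)\dot x=D\mu\,\dot u.$$
Given $y$, take $\dot u=y$ and $\dot x=-D\mu(D\mu^\top D\mu)^{-1}Ay$. If $\sigma>0$ is the least singular value of $D\mu(u)$, then
$$\sigma|y|\le|D\mu\,y|\le L|\dot x|\le L|Ay|/\sigma.$$
As $x$ ranges over $x_0+T_u^\perp$, the matrix $A$ ranges over $A(x_0,u)+W_u$. Hence $W_u$ is stable with $\kappa=\sigma^2/L$. Finally, solving for $\dot u$ gives $\nabla^2F=-D\mu\,A^{-1}D\mu^\top$, which determines the inertia. ∎

The next lemma is the central step. It will prevent the manifold of gradients from acquiring new directions at third order.

**Lemma 2.** *Let $W$ be stable, and let $C$ be a symmetric trilinear form such that $S_y:=C(y,\cdot,\cdot)\in W$ for every $y$. Then $C=0$.*

*Proof.* Fix $y$ for which $S_y$ has maximal rank, and let $Z=\ker S_y$. By Lemma 4 in the Appendix, $S_wZ\subset\operatorname{im}S_y=Z^\perp$ for all $w$. By symmetry of $C$, this says that $S_zZ=0$ for all $z\in Z$. Hence $\ker S_{y'}\supset Z$ for every $y'\in y+Z$. Equality holds on a dense subset of $y+Z$, since a minor that is nonzero at $y$ is a nonzero polynomial on $y+Z$.

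By Lemma 5(a), $J$ is nondegenerate on $Z$. So there is $y_*\in y+Z$ with $Jy_*\in Z^\perp$. Choose $y_k\to y_*$ in $y+Z$ with $\ker S_{y_k}=Z$. Since $\operatorname{im}S_{y_k}=Z^\perp$, there are vectors $w_k$ with
$$Jy_*=S_{y_k}w_k=S_{w_k}y_k.$$
Stability gives
$$\kappa|y_k|\le|(J-S_{w_k})y_k|=|J(y_k-y_*)|\longrightarrow0.$$
Thus $y_*=0$, so $y\in Z$ and $C(y,y,y)=0$. This holds for a dense set of $y$, and therefore $C=0$. ∎

We obtain a bound on the number of variables of $F$ that involves neither $n$ nor $L$.

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R$ be analytic with a Lipschitz gradient. Suppose that its Hessian has inertia $(a,b)$ at some point of maximal rank. Then $\nabla F(\mathbb R^n)$ lies in an affine subspace of dimension at most $a+b+ab$. In particular, $\dim V(F)\le(a+1)(b+1)$.*

*Proof.* We may assume that $r=a+b\ge1$. Let $O_u$ be the span of the first and second partial derivatives of $\mu$ at $u$. The map $T_u^\perp\to W_u$ in the definition of $W_u$ has kernel $O_u^\perp$, so $\dim O_u=r+\dim W_u$. Replace $B$ by a smaller ball on which this dimension is constant.

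Let $\eta(u)$ be a local analytic section of $O_u^\perp$. Differentiating the orthogonality relations gives
$$\langle\partial_k\eta,\partial_i\mu\rangle=0,\qquad\langle\partial_k\eta,\partial_i\partial_j\mu\rangle=-\langle\eta,\partial_i\partial_j\partial_k\mu\rangle.$$
So every slice of the symmetric tensor $\langle\eta,\partial_i\partial_j\partial_k\mu\rangle$ belongs to $W_u$. By Lemmas 1 and 2, the tensor vanishes. Hence $\partial_k\eta\in O_u^\perp$.

The sections of $O_u^\perp$ are thus closed under differentiation, so $O_u$ is a constant space $O$. It follows that $\mu(B)\subset\mu(u)+O$, and by analyticity $\nabla F(\mathbb R^n)\subset\mu(u)+O$. In particular,
$$V(F)=\mathbb R\mu(u)+O,\qquad\dim O=r+\dim W_u\qquad(u\in B).\tag{1}$$
The inertia of the Hessian is locally constant where its rank is maximal. Lemmas 1 and 5(c) therefore give $\dim W_u\le ab$. ∎

To apply this to a classifier, we combine its logits into one function with the same features. Let $R(x)$ be the row space of $Df(x)$, and let $\Omega$ be the dense open set on which $Df$ has maximal rank.

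**Lemma 3.** *Suppose that the model is regular and $f$ is explainable. There are functions $\psi_i$, with each $\psi_i'(t)$ a polynomial times $e^{-t^2}$, such that $G=\sum_i\psi_i\circ F_i$ satisfies $V(G)=V$. Both $G$ and $\nabla G$ are Lipschitz. Moreover, each $F\in\{F_1,\dots,F_K,G\}$ satisfies*
$$\nabla F(x)\in R(x),\qquad\operatorname{im}\nabla^2F(x)\subset R(x)\qquad(x\in\Omega).\tag{2}$$

*Proof.* Let $x,x'\in B_i$ satisfy $f(x)=f(x')$. Approximate both by points of $\mathcal X$ in class $i$. Explainability and continuity give $\nabla F_i(x)=\nabla F_i(x')$.

On $B_i\cap\Omega$, the fibers of $f$ are manifolds with tangent spaces $\ker Df$, so $\ker Df\subset\ker\nabla^2F_i$. On this open set, stacking $\nabla^2F_i$ under $Df$ does not raise the rank above the maximal rank of $Df$. The relevant minors are analytic, so the same is true everywhere. Together with the chain rule, this proves (2) for $F_i$.

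Choose a basis $\nabla F_{i_k}(x_k)$, $k=1,\dots,\nu$, of $V$. After a small perturbation of the points, every nonconstant logit takes distinct values at $x_1,\dots,x_\nu$. By interpolation, choose $\psi_i'(F_i(x_k))$ to be $1$ if $i=i_k$ and $0$ otherwise. Then $\nabla G(x_k)=\nabla F_{i_k}(x_k)$, so $V(G)=V$. The remaining claims follow from
$$\nabla G=\sum_i\psi_i'\nabla F_i,\qquad\nabla^2G=\sum_i\big(\psi_i'\nabla^2F_i+\psi_i''\nabla F_i\nabla F_i^\top\big),$$
in which all factors are bounded. ∎

We can now prove the main bound.

**Theorem 2 (Explainable $\Rightarrow$ Few Features).** *If a regular model has an explainable representation of width $d$, then*
$$\nu\le\left\lfloor\frac{(d+1)^2}4\right\rfloor.$$

*Proof.* Let $r$ be the maximal rank of the Hessian of the function $G$ from Lemma 3. By (2), $r\le d$. If $r\le d-1$, Theorem 1 gives $\nu\le Q(r+2)\le Q(d+1)$.

Suppose that $r=d$. Construct $\mu$ for $G$ on a neighborhood contained in $\Omega$, and shrink $B$ so that (1) holds and $\mu$ does not vanish. By (2), $T_{\pi(x)}=R(x)$, and this space contains $\nabla G(x)$. Hence
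$$\mu(u)=D\mu(u)\,z(u)\tag{3}$$
for a nowhere zero analytic vector field $z$. Differentiating (3) and pairing with vectors orthogonal to $T_u$ shows that $W_u$ kills $z(u)$. Also, $\mu(u)\in O$. By (1) and Lemma 5(e),
$$\nu=d+\dim W_u\le d+Q(d-1)=Q(d+1).\tag{4}$$
∎

Consequently, a regular model that uses all $n$ input directions has no explainable layer of width less than $2\sqrt n-1$.

### A Specific Case Study

Call an analytic activation $\sigma$ *asymptotically affine* if there are affine functions $\sigma_\pm$ with $\sigma(t)-\sigma_\pm(t)\to0$ as $t\to\pm\infty$. The identity, tanh, sigmoid, softplus, GELU and SiLU are examples. A *standard network* is a finite sequence of neurons, each applying such an activation to an affine combination of the input and the earlier neurons. Convolutions and skip connections are thus allowed.

For these networks, nonlinearity gives no saving in width, for any choice of weights.

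**Theorem 3.** *If the logits of a regular model are computed by a standard network, and the model has an explainable representation of width $d$, then $\nu\le d$.*

*Proof.* The functions $\psi_i$ of Lemma 3 have finite limits at $\pm\infty$, so $G$ is also computed by a standard network. A *pattern* $\tau$ marks each of its neurons with $-$, $0$ or $+$. Let $G^\tau$ be the analytic function obtained by replacing $\sigma$ with $\sigma_\pm$ in the neurons marked $\pm$.

For each direction $v$ there are a pattern $\tau(v)$ and a number $\lambda(v)$ such that, for every fixed $x$,
$$G(x+tv)=\lambda(v)t+G^{\tau(v)}(x)+o(1)\qquad(t\to+\infty).\tag{5}$$
This follows by induction over the neurons. Each preactivation has the form $\alpha t+y(x)+o(1)$, where $\alpha$ does not depend on $x$ and $y(x)$ is the preactivation in the modified network. Mark the neuron with the sign of $\alpha$. Its output then has an expansion of the same form.

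There are finitely many patterns. So we can choose $x_0\in\Omega$, with $\nabla^2G(x_0)$ of maximal rank, such that $G^\tau(x_0)=G(x_0)$ holds only when $G^\tau\equiv G$.

Let $v\perp R(x_0)$. By (2) and Lemma 1, $G$ is constant on the line $x_0+\mathbb Rv$. (If $G$ is affine, (2) suffices.) Thus (5) gives $\lambda(v)=0$ and $G^{\tau(v)}(x_0)=G(x_0)$, so $G^{\tau(v)}\equiv G$. Now (5) reads $G(x)=\lim_{t\to\infty}G(x+tv)$ for all $x$. Hence $G$ is constant along $v$ everywhere, and $V=V(G)\subset R(x_0)$. ∎

Conversely, the linear projection onto $V$ is explainable whenever the winning logit leads by a fixed positive margin on $\mathcal X$. In that case, no explainable representation of a standard network is narrower than this projection.

## Extremal Models

The following construction shows that Theorem 2 is sharp, even under the stronger requirement of equivalence. The model reads the payoff matrix of a game and predicts which player has the advantage. Its representation consists of the value and the two equilibrium strategies.

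**Theorem 4.** *For every $d\ge1$ and $n\ge Q(d+1)$, there is a regular binary model with $\nu=Q(d+1)$ and a representation of width $d$ that is equivalent to $g$, with linear moduli.*

*Proof.* Choose $a+b=d+1$ with $ab=Q(d+1)$. Ignoring surplus coordinates, regard $x$ as an $a\times b$ matrix. With $H$ denoting entropy in natural units, let
$$\Phi(x)=\max_p\min_q\big(p^\top xq+H(p)-H(q)\big),$$
where $p$ and $q$ are probability vectors. The objective is strictly concave in $p$ and strictly convex in $q$. It has a unique saddle point, characterized by
$$p=\operatorname{softmax}(xq),\qquad q=\operatorname{softmax}(-x^\top p).\tag{6}$$
On the product of the simplices, the Hessian of the objective has one negative definite and one positive definite diagonal block, so it is invertible. By the implicit function theorem, $p$, $q$ and $\Phi$ are analytic in $x$. Stationarity gives $\nabla\Phi=pq^\top$.

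Let $(p',q')$ be the saddle point for $x'$. By (6),
$$\begin{aligned}|p-p'|^2+|q-q'|^2&\le\langle\log p-\log p',p-p'\rangle+\langle\log q-\log q',q-q'\rangle\\&=(p-p')^\top(x-x')q'-p'^\top(x-x')(q-q')\\&\le|x-x'|\,(|p-p'|+|q-q'|).\end{aligned}$$
Thus $p$, $q$ and $\nabla\Phi$ are Lipschitz, and $\nabla\Phi$ is bounded.

Put $s(t)=\log\frac{1+e^t}2$ and define
$$f=(\Phi,p_1,\dots,p_{a-1},q_1,\dots,q_{b-1}),\qquad F_1=-F_2=s\circ\Phi,\qquad\mathcal X=\{1\le|\Phi|\le2\}.$$
Adding $t$ to every entry of $x$ adds $t$ to $\Phi$, so both classes contain balls. The model is therefore regular, and $f$ has width $d$.

On $\mathcal X$, the explanation $g=\operatorname{sign}(\Phi)s'(\Phi)pq^\top$ is a Lipschitz function of $f$. Conversely, the sum of its entries is $\theta=\operatorname{sign}(\Phi)s'(\Phi)$. This is bounded away from zero, and $\Phi$ is a Lipschitz function of $\theta$ because $s''>0$. The row and column sums of $g/\theta$ are $p$ and $q$. So $f$ is a Lipschitz function of $g$.

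Finally, every pair of positive probability vectors solves (6) for $x_{ij}=\log p_i-\log q_j$. The corresponding matrices $pq^\top$ span $\mathbb R^{a\times b}$, so $\nu=ab$. ∎

For $d=1,\dots,6$, the optimal numbers of features are therefore $1,2,4,6,9,12$. Width three is the first at which a nonlinear layer has an advantage.

The explanations in this example have rank one. The next theorem shows that extremality forces this.

**Theorem 5.** *Suppose that equality holds in Theorem 2 and $d\ge5$. Let $a=\lfloor(d+1)/2\rfloor$ and $b=\lceil(d+1)/2\rceil$. There is a linear isomorphism $\Lambda:V\to\mathbb R^{a\times b}$ such that $\Lambda\nabla F_i(x)$ has rank at most one for all $i$ and all $x\in\mathbb R^n$. Moreover, at each $x$, the gradients of the $K$ logits are collinear.*

*Proof.* Let $G$ and $r$ be as in the proof of Theorem 2. Equality forces $r\ge d-1$. If $r=d-1$, then (1) and Lemma 5(c) force $\mu(u)\notin O$. So $\nabla G\notin\operatorname{im}\nabla^2G$ at some point where the Hessian has rank $d-1$. With $s$ as above, the Hessian $s'\nabla^2G+s''\nabla G\nabla G^\top$ of $s\circ G$ has rank $d$ there. Replacing $G$ by $s\circ G$ preserves $V(G)$, the Lipschitz conditions and (2). We may thus assume that $r=d$.

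By (4), $\dim W_u=Q(d-1)$. By Lemmas 5(e) and 6, the space induced by $W_u$ on $\mathbb R^d/\mathbb Rz(u)$ consists of all quadratic forms vanishing on two complementary subspaces. Their dimensions are $a-1$ and $b-1$, both at least two.

Fix $u_0\in B$ and an affine hyperplane $\Pi\subset V$ that contains $\mu(u_0)$ but not $0$. By (3), the flow of $z$ multiplies $\mu$ by $e^t$. Hence $z$ is transverse to $\mu^{-1}(\Pi)$. Near $\mu(u_0)$, the set $\mu(B)$ is then a piece of the cone over the $(d-1)$-manifold $M=\mu(B)\cap\Pi$. By analyticity, this piece of $M$ spans $V$.

Regard $M$ as a submanifold of the projective space of $V$. Its second fundamental form at $\mu(u)$ is the restriction of $W_u$ to the tangent space of $\mu^{-1}(\Pi)$, which is a complement of $z(u)$. Lemma 7 now gives $\Lambda$ such that, on an open subset of $\Omega$,
$$\Lambda\nabla G=\lambda\,pq^\top,\qquad\lambda\ne0,\quad|p|=|q|=1.$$

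The rank-one matrices form a manifold of dimension $a+b-1=d$, so $\Lambda\nabla G$ is a submersion into it. Put $P=I-pp^\top$ and $P'=I-qq^\top$. Then $\Lambda R(x)$ is its tangent space $\{Y:PYP'=0\}$.

Let $Y=\Lambda\nabla F_i$. By (2), $PYP'=0$, and $P\dot YP'=0$ for every directional derivative $\dot Y$. Differentiate the first identity in a direction with $\dot q=0$ and $\dot p\ne0$. This gives $(\dot pp^\top+p\dot p^\top)YP'=0$, and hence $p^\top YP'=0$. Together with $PYP'=0$, it follows that $YP'=0$. Similarly, $PY=0$. Thus $Y$ is a multiple of $pq^\top$.

Both conclusions now hold on an open set. They state that certain analytic $2\times2$ minors vanish, so they hold everywhere. ∎

## Discussion

Neither (A1) nor (A2) can be dropped. In both examples below, $n\geq 3$, the input is $(t,x_1,\dots,x_{n-1})$ and the logits are $\pm F$. The set $\mathcal X$ is the part of a large ball where $|F|\ge1/2$.

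For (A2), take an attention unit with a scalar query:
$$F=\langle w(t),x\rangle,\qquad w(t)=\operatorname{softmax}(t,2t,\dots,(n-1)t).$$
Since $\nabla F=(\partial_tF,w(t))$, the analytic representation $f=(t,F,\partial_tF)$ is explainable. The coordinates of $w$ are linearly independent functions, and $\partial_tF$ vanishes at $x=0$ but not identically. So $\nu=n$, although $d=3$.

For (A1), let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Let $\tilde\chi$ be smooth, supported in $(-2,2)$, and equal to $1$ on $[-1,1]$. Put
$$f=\Big(t,\ \sum_k\tilde\chi(t-4k)\tanh x_k\Big),\qquad F=f_2\sum_k\chi(t-4k).$$
Then $\partial_{x_k}F=\chi(t-4k)(1-f_2^2)$ and $\partial_tF=f_2\sum_k\chi'(t-4k)$. So $f$ is explainable, (A2) holds, $d=2$ and $\nu=n$. This model switches between unrelated features in different regions, which analyticity rules out.

Our results therefore concern exact explainability of analytic models. They do not cover ReLU networks or a modulus $\gamma$ with a positive limit at zero. We also do not describe the extremal models of widths three and four.

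## Related Work

The definitions and the gradient EF are taken from Wolf et al. (2019). They show that explainability passes from a layer to the earlier layers, but they do not consider its width. Our Theorems 2 and 3 quantify what it costs to remove the Jacobian from their case study. Other limitations of saliency maps are studied by Adebayo et al. (2018), who test sensitivity to the model, and by Srinivas and Fleuret (2019), who show that two attribution axioms conflict. Neither work relates explanations to the width of a layer.

The closest mathematical work asks when a degenerate Hessian forces a function to depend on fewer variables. It is useful to compare three lines of research with our results.

1. **Polynomials.** Gordan and Noether (1876) refuted Hesse's claim that a form with vanishing Hessian determinant has a redundant variable. De Bondt (2016) studies polynomial Hessians of small rank. The first step of Lemma 2, in which the kernel stays fixed along $y+Z$, is familiar from this theory. A polynomial with bounded Hessian is at most quadratic, so these results do not address our setting.

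2. **Cylinder theorems.** Hartman and Nirenberg (1959) treat rank one, and Sacksteder (1960) gives a noncylindrical example of rank two. Later results assume a lower bound on Ricci curvature (Guimarães and de Freitas 2015) or convexity (Dinew, Guo and Jiao 2026). The affine leaves in Lemma 1 are classical, and $\Sigma$ is a version of the Gauss parametrization (Dajczer and Gromoll 1985). Theorem 1 allows every inertia and assumes only analyticity and a bounded Hessian. We know of no earlier bound independent of $n$ under these hypotheses.

3. **Projective geometry.** The principle that the second fundamental form constrains the third goes back to Cartan; see Griffiths and Harris (1979). Our contribution is that a bounded Hessian forces the third to vanish. Rank-one matrices of balanced size are also extremal in Zak's (1993) theory of Scorza varieties, which concerns smooth complex projective varieties. Theorem 5 uses the local rigidity theorem of Landsberg (1999).

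The dimension bound $Q(r)$ for affine spaces of invertible real symmetric matrices is known (Rubei 2022). For the classification of large affine spaces of invertible matrices, see de Seguins Pazzis (2011). Equation (6) defines the logit quantal response equilibrium of McKelvey and Palfrey (1995).

## Conclusions

A narrow layer can determine the predictions of a model that uses its whole input. If it must also determine the gradient explanation, a regular model is limited to $\lfloor(d+1)^2/4\rfloor$ linear features, and a standard network is limited to $d$. Regularized matrix games reach the quadratic bound. From width five onward, every model that reaches it shares their rank-one explanations, and all of its classes have the same saliency map up to scale.

## Appendix: Useful Lemmas

These lemmas are auxiliary, and we claim no novelty for them. We prove all but the last.

**Lemma 4.** *If $A_0$ has maximal rank in a linear space of real linear maps, then every $A$ in the space maps $\ker A_0$ into $\operatorname{im}A_0$.*

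*Proof.* Suppose that $A_0w=0$ and $Aw\notin\operatorname{im}A_0$. Let $A_0w_1,\dots,A_0w_\rho$ be a basis of $\operatorname{im}A_0$. For small $t\ne0$, the images of $w_1,\dots,w_\rho,w/t$ under $A_0+tA$ are independent. This contradicts maximality. ∎

**Lemma 5.** *Let $W$ be stable on $\mathbb R^r$, with a base $J$ of inertia $(a,b)$.*

- *(a) For each $S\in W$, the form $J$ is nondegenerate on $\ker S$.*
- *(b) No nonzero element of $W$ is semidefinite.*
- *(c) $\dim W\le ab\le Q(r)$.*
- *(d) If $W$ kills a subspace $Z$ on which $J$ is nondegenerate, then the induced space on $\mathbb R^r/Z$ is stable.*
- *(e) If $W$ kills $z\ne0$, then $\dim W\le Q(r-1)$. If equality holds and $r\ge3$, then the induced space on $\mathbb R^r/\mathbb Rz$ is stable.*

*Proof.* (a) Suppose that $Sz=0$ and $Jz\perp\ker S$, so $Jz=Sw$ for some $w$. Then $(J-tS)(tz+w)=Jw$ for all $t$. Stability forces $z=0$.

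(b) Let $S=\pm UU^\top\ne0$, where $U$ has full column rank. Since $J+tS$ is always invertible, so is $I\pm tU^\top J^{-1}U$. The symmetric matrix $U^\top J^{-1}U$ must therefore vanish. Any column $z$ of $J^{-1}U$ now satisfies $z\neq0$, $Sz=0$ and $Jz\in\operatorname{im}S$, contradicting (a).

(c) Change basis so that $J=\operatorname{diag}(I_a,-I_b)$. If a nonzero $S$ has zero off-diagonal block, then $J^{-1}S$ is symmetric and has a nonzero real eigenvalue. Some $J+tS$ is then singular. So each $S\in W$ is determined by its $a\times b$ off-diagonal block.

(d) All matrices $J+S$ are block diagonal with respect to $Z$ and its $J$-orthogonal complement. Restrict to that complement.

(e) If $J(z,z)\ne0$, apply (d) and (c). Otherwise choose $z'$ with $J(z,z')=1$ and $J(z',z')=0$. Let $E$ be the $J$-orthogonal complement of $z,z'$. In a basis adapted to $\mathbb Rz\oplus E\oplus\mathbb Rz'$,
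$$J+S=\begin{pmatrix}0&0&1\\0&J_E+S_E&w\\1&w^\top&\alpha\end{pmatrix}.$$
This matrix sends $(-w^\top y,y,0)$ to $(0,(J_E+S_E)y,0)$, so the space $\{S_E:S\in W\}$ is stable. If $S_E=0$ and $S\ne0$, then $Jz=(0,0,1)\in\operatorname{im}S$, contradicting (a). Thus $S\mapsto S_E$ is injective, and $\dim W\le Q(r-2)$. For $r\ge3$, this is less than $Q(r-1)$. ∎

**Lemma 6.** *Let $W$ be stable on $\mathbb R^r$, with $\dim W=Q(r)$. Then $W$ is spanned by products of two linear forms. If $r\ge4$, it consists of all quadratic forms vanishing on two complementary subspaces, of dimensions $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$.*

*Proof.* For $r\le3$, each $S\in W$ has rank at most two, since otherwise $\det(J+tS)$ would be a cubic with a real root. By Lemma 5(b), $S$ is a product. We proceed by induction, with $r\ge4$.

Call $y$ *good* if $\dim Wy$ is maximal and $S(y,y)\ne0$ for some $S\in W$. Good vectors form a dense open set. For good $y$, let $z=z(y)$ be the component of $Jy$ orthogonal to $Wy$. It depends analytically on $y$, and
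$$|z|\ge\kappa|y|,\qquad J(y,z)=|z|^2,\qquad S(y,z)=0\quad(S\in W).$$
In particular, $Z_y=\operatorname{span}(y,z)$ is a plane. Choose a base $J'\in J+W$ with $J'(y,y)=0$. Since $J'(y,z)\neq0$, it is nondegenerate on $Z_y$.

Let $W^y=\{S\in W:Sy=0\}$. Apply Lemma 4 to the evaluation maps $S\mapsto Sw$. It shows that each $S\in W^y$ has image in $Wy$, so $Sz=0$. By Lemma 5(c) and (d),
$$Q(r)=\dim Wy+\dim W^y\le(r-1)+Q(r-2)=Q(r).$$
Hence $\dim W^y=Q(r-2)>0$, and by induction $W^y$ is spanned by products. Its common kernel is exactly $Z_y$, by Lemma 5(e) on $\mathbb R^r/Z_y$ and the inequality $Q(r-3)<Q(r-2)$.

Next, the restrictions of the forms in $W$ to $Z_y$ are proportional. Indeed, if $y'\in Z_y$ is good, then $W^{y'}\supset W^y$ and the dimensions agree, so $Z_{y'}=Z_y$. Wherever it is defined, the ratio of two forms has zero derivative at $y'$ along $z(y')$. By homogeneity, it also has zero derivative along $y'$. It is therefore locally constant on $Z_y$.

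Fix a nonzero product $\xi\eta\in W$, identifying linear forms with vectors. For good $y$ near $J^{-1}\xi$,
$$|\xi(z)|\ge|z|\,(\kappa|y|-|\xi-Jy|)>0.$$
Choose a ball $U$ of such $y$ on which also $\eta(y)\ne0$. Since $\xi(y)\eta(z)+\eta(y)\xi(z)=0$, we have
$$\xi(y)\eta(z)-\eta(y)\xi(z)=-2\eta(y)\xi(z)\ne0.$$
So $\xi,\eta$ are coordinates on $Z_y$. Write $y=e(y)+e'(y)$, where $e(y),e'(y)\in Z_y$ and $\xi(e(y))=\eta(e'(y))=0$. Both maps are analytic on $U$. Every form in $W$ restricts to a multiple of $\xi\eta$ on $Z_y$, so it vanishes at $e(y)$ and at $e'(y)$.

Let $E$ and $E'$ be the spans of $e(U)$ and $e'(U)$. Then $E+E'=\mathbb R^r$. For any nonzero product in $W$, analyticity shows that one factor vanishes on $E$ and one on $E'$. No nonzero factor vanishes on both, so the product kills $E\cap E'$. Applying this to the products that span $W^y$, for some $y\in U$, gives
$$E\cap E'\subset Z_y\cap\ker\xi\cap\ker\eta=0.$$
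Thus $e$ and $e'$ are the projections of a direct sum, and $e(U)$ and $e'(U)$ are open in $E$ and $E'$. Every form in $W$ therefore vanishes on both subspaces. Finally, $Q(r)=\dim W\le\dim E\cdot\dim E'\le Q(r)$, and equality proves the claim. ∎

**Lemma 7.** *Let $k,l\ge2$, and let $M$ be a patch of a real-analytic $(k+l)$-manifold in $\mathbb{RP}^{kl+k+l}$ that lies in no hyperplane. Suppose that, at each point, its second fundamental form consists of all quadratic forms vanishing on two complementary tangent subspaces of dimensions $k$ and $l$. Then, in suitable projective coordinates, $M$ is an open subset of the Segre variety of rank-one $(k+1)\times(l+1)$ matrices.*

*Proof.* This is the real-analytic case of Theorem 1 of Landsberg (1999). ∎
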